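\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LD}{\operatorname{LD}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{An Iterated Semidefinite Program for\\ Networks of Unknown Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semidefinite program can be fitted to any structured blockmodel, but its guarantees deteriorate with the number of classes, which for overlapping communities and latent spaces is exponential in the dimension. We study an estimator that solves a sequence of semidefinite programs and is not told the structure. For graphs of bounded average degree $d$ we prove two results. First, on \emph{every} model whose edge probabilities are of comparable size, it matches all low-degree polynomial estimators that tolerate a small fraction of outlier nodes, up to a polynomial increase in the average degree and a small additive error. Second, if the edge probabilities are an arbitrary monotone function of an arbitrary matrix of rank $r$, its relative $\ell_1$ error is $r^4d^{-1/2}$ up to logarithmic factors. No smoothness, margin or distributional assumption is needed, and the exponent $1/2$ is minimax optimal. The running time is polynomial in the number of nodes, with a very large constant depending on $d$.
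\end{abstract}

\section{Introduction}

Many models for network data are blockmodels \cite{HLL} with additional structure, or are approximated by them. Examples are community structure, overlapping communities, and latent space models \cite{HRH}. Choi \cite{Choi} sought a theory of tractable estimation for such models in sparse graphs, comparable to the one for community detection. He gave a semidefinite program for each prescribed structure with $K$ classes, and proved an oracle inequality with remainder $C(K)/\sqrt d$, where $d$ is the average degree and $C(K)$ is polynomial in $K$.

For the models of most interest, $K$ is very large. A network with $m$ overlapping groups of communities has at least $2^m$ classes, and a grid of mesh $\epsilon$ in an $m$-dimensional latent space has about $\epsilon^{-m}$. Some blockmodels do appear to need degree polynomial in $K$ when computation is limited \cite{LG,SoW}. This leaves two questions. Can a single tractable method extract, from any structure, whatever can be extracted tractably? And do overlapping and latent space models need degree exponential in their dimension?

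We address both questions in the bounded degree regime. Our estimator repeatedly splits the current classes, using a semidefinite program whose signs are adapted to those classes. When this stops making progress, we show that low-degree polynomials cannot recover what remains from a polynomially sparser graph with a few outliers. This holds for each model individually. We then show that progress never stops early if the edge probabilities are a monotone function of a matrix of rank $r$. For such models, degree $r^8\epsilon^{-2}$ times logarithmic factors suffices for relative error $\epsilon$. The link may be unknown and discontinuous, and the latent positions may be arbitrary.

Section \ref{sec:form} describes the models and the estimator. Section \ref{sec:conv} states the results, and Section \ref{sec:comp} accounts for the computation. Section \ref{sec:ex} treats the three examples above. All proofs are in the appendices.

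\section{Problem Formulation}\label{sec:form}

\subsection{Preliminary Notation}

For $n\times n$ matrices we use the normalized quantities
\[
\ip{B,B'}=\frac1{n^2}\sum_{i,j}B_{ij}B'_{ij},\qquad \|B\|_1=\frac1{n^2}\sum_{i,j}|B_{ij}|,\qquad \|B\|_2^2=\ip{B,B}.
\]
The norms $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are not normalized. A labeling $z\in[K]^n$ has classes $V_a=\{i:z_i=a\}$, and empty classes are ignored. The matrix $B^z$ is obtained by averaging $B$ over each block $V_a\times V_b$. The letters $c,C$, with or without numerical subscripts, denote positive absolute constants.

\subsection{Generative Models}

\paragraph{General Model} We observe a symmetric adjacency matrix $A$ with zero diagonal and independent entries
\begin{equation}\label{eq:model}
A_{ij}\sim\operatorname{Bernoulli}(P_{ij})\quad(i<j),\qquad P=\rho W,\qquad \rho=d/n,
\end{equation}
where $W\in[0,M]^{n\times n}$ is symmetric and $\|W\|_1\le1$. If $\|W\|_1=1$, then $d$ is asymptotically the average degree. The goal is to estimate $W$.

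\paragraph{Monotone Low-Rank Model} Let $\mathcal M_r$ be the set of matrices
\[
Q_{ij}=f(L_{ij}),\qquad L\text{ symmetric of rank at most }r,\qquad f:\R\to[0,M]\text{ monotone}.
\]
Nothing else is required of $f$ or $L$.

\subsection{Semidefinite Program}

Given $z\in[K]^n$, we look for two kinds of structure in a matrix $B$:
\begin{align}
\|B\|_z&=\max_{S\in\{\pm1\}^{K\times K}}\ \max_{u,v\in\{\pm1\}^n}\ \frac1{n^2}\sum_{i,j}S_{z_iz_j}B_{ij}u_iv_j,\label{eq:two}\\
|B|_{z,k}&=\max_{S\in\{\pm1\}^{K\times k\times K}}\ \max_{y\in[k]^n}\ \frac1{n^2}\sum_{i,j}S_{z_iy_iz_j}B_{ij}.\label{eq:one}
\end{align}
The first splits rows and columns in two, with a separate sign for each block. The second splits only the rows, into $k$ parts. Neither maximum changes if $\{\pm1\}$ is replaced by $[-1,1]$. Each is a seminorm $N$ satisfying
\begin{equation}\label{eq:basic}
\|B^z\|_1\le N(B)\le\|B\|_1,\qquad\text{and hence}\qquad N(B-B^z)\le2N(B).
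\end{equation}

For fixed $S$, problem \eqref{eq:one} is solved exactly, one row at a time. For fixed $S$, problem \eqref{eq:two} has the relaxation
\begin{equation}\label{eq:sdp}
\max_{X\in\R^{2n\times2n}}\ \sum_{i,j}S_{z_iz_j}B_{ij}X_{i,n+j}\qquad\text{s.t. } X\succeq0,\ \operatorname{diag}(X)=1.
\end{equation}
Alon and Naor \cite{AN} give a deterministic polynomial-time algorithm that solves \eqref{eq:sdp} and rounds it to signs $u,v$ attaining at least a fraction $c_0\in(0,1]$ of the inner maximum in \eqref{eq:two}.

\subsection{Matrix Denoising and Blockmodel Estimation}\label{sec:alg}

The estimator has two positive integer parameters, $T$ and $k$. Assign each edge of $A$ independently and uniformly to one of $T+1$ graphs $A^1,\dots,A^{T+1}$, and let $Y^t=(T+1)A^t/\rho$. Let $z^0$ have one class. For $t=1,\dots,T$, put $z=z^{t-1}$ and $B=Y^t-(Y^t)^z$, and do the following.
\begin{enumerate}
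\item Solve and round \eqref{eq:sdp} for every $S$. Keep the $(S,u,v)$ with the largest objective in \eqref{eq:two}.
\item Find a labeling $y$ attaining \eqref{eq:one}, by trying every $S$.
\item Refine the classes by setting $z^t_i=(z_i,u_i,v_i,y_i)$.
\end{enumerate}
The output is the blockmodel with labels $\hat z=z^T$ and matrix
\[
\hat W=\min\{M,(Y^{T+1})^{\hat z}\}\quad\text{(entrywise)}.
\]

\subsection{Discussion}

\paragraph{Related Work} The analysis of sparse networks through Grothendieck's inequality is due to Gu\'edon and Vershynin \cite{GV}, and was extended to general structures in \cite{Choi}. Singular value thresholding \cite{Cha} also applies generally. For $\alpha$-smooth kernels in dimension $m$, and at least logarithmic degree, its squared error is $O(d^{-2\alpha/(2\alpha+m)})$ \cite{Xu}. At bounded degree, \cite{ALS} learns the part of a graphon whose eigenvalues exceed the Kesten--Stigum threshold.

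Monotone functions of low-rank matrices are studied in \cite{GBW} for Lipschitz links. Latent space models are fitted in \cite{MM,HJM} under regularity conditions on the link and the positions. The statistical bounds of \cite{SAJ,LLZW} need no smoothness, but they concern nonconvex rank-constrained estimators. Convex methods based on margins do not fill the gap, since sign patterns of rank three can have arbitrarily small margin \cite{HHL}. We know of no earlier polynomial-time estimator for $\mathcal M_r$, even with a threshold link, whose rate in $d$ has an exponent independent of $r$.

Low-degree lower bounds for estimation were introduced in \cite{ScW}, and were applied to blockmodels and graphon classes in \cite{LG,SoW}. For the rank-one spiked Wigner model the exact low-degree error is known under a stability condition \cite{FJSW}. Theorem \ref{th:general} is much less precise, but it covers all models at once and has no dependence on the number of classes.

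Several ingredients are borrowed. Up to constants, $\|W-W^z\|_z$ measures the intermediate regularity of \cite{DLLT}, which lies between the notions of Frieze--Kannan \cite{FK} and Szemer\'edi, and our refinement is of the usual energy-increment type. Lemma \ref{le:key} uses the radial isotropic position of Forster \cite{For}, applied repeatedly as in \cite{DKT}. The entropy potential is in the spirit of \cite{KM}. Lemma \ref{le:ld} uses the dual certificate method of Sohn and Wein \cite{SoW}.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminaries}

Polynomials of low degree are a standard proxy for efficient estimators \cite{ScW,SoW}. Our benchmark lets the polynomial know the model, but not the identities of the nodes.

\begin{definition}\label{def:ld}
Let $W\in[1/M,M]^{n\times n}$ be symmetric. An \emph{$\eta$-contamination} of $W$ consists of a symmetric $W^\circ\in[1/M,M]^{n\times n}$ and a law for $(x,o)\in[n]\times\{0,1\}$ under which $x$ is uniform and $\mathbb P(o=1)\le\eta$. Draw $(x_i,o_i)$, $i\in[n]$, independently from this law, and call $i$ an outlier if $o_i=1$. Form a graph $A'$ by joining each pair $i<j$ independently, with probability $d_0W_{x_ix_j}/n$ if neither node is an outlier and $d_0W^\circ_{x_ix_j}/n$ otherwise. The \emph{low-degree risk} is
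\[
\LD(W;d_0,\eta)=\sup_{\eta\text{-contaminations}}\ \inf_{\deg p\le n^{1/3}}\ \E\big(p(A')-W_{x_1x_2}\big)^2 .
\]
\end{definition}

The polynomial may depend on $W$ and on the contamination. If $W$ is block structured and there are no outliers, then $A'$ is the usual stochastic blockmodel with the same class frequencies.

\subsection{Assumptions}

Assumption \ref{as:1} is the bounded degree setting. Assumption \ref{as:2} is needed only for the comparison with polynomials.

\begin{assumption}\label{as:1}
$A$ is generated by \eqref{eq:model}. The numbers $d\ge2$ and $M\ge1$ are known and fixed as $n\to\infty$, while $W$ may vary arbitrarily with $n$.
\end{assumption}

\begin{assumption}\label{as:2}
All entries of $W$ are at least $1/M$.
\end{assumption}

The parameters $r,d_0,\eta,T,k$ are also fixed. ``With high probability'' means with probability tending to one, uniformly in $W$.

\subsection{Results}

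Theorem \ref{th:general} assumes no structure. It compares $\hat W$ with the best polynomial designed for the model at hand.

\begin{theorem}\label{th:general}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and take $T=\lceil d^{1/3}\rceil$ and $k=2^T$. If $d_0\ge1$, $\eta\in(0,1)$ and $d\ge(2Md_0/\eta)^C$, then with high probability
\[
\|\hat W-W\|_2^2\le\LD(W;d_0,\eta)+\eta .
\]
\end{theorem}

Theorem \ref{th:mono} is an oracle inequality relative to all monotone low-rank models.

\begin{theorem}\label{th:mono}
Let Assumption \ref{as:1} hold, let $r\ge1$ and $\Lambda=\log(eMd)$, and take $T=\lceil C_2r^4\Lambda^6\rceil$ and $k=1$. With high probability,
\[
\|\hat W-W\|_1\le Cr^2\Lambda^2\inf_{Q\in\mathcal M_r}\|Q-W\|_1+\frac{Cr^4\Lambda^5}{\sqrt d}.
\]
\end{theorem}

Theorem \ref{th:limits} shows that this rate is optimal in $d$ up to logarithms, that the usual arguments cannot reach it, and that monotonicity matters.

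\begin{theorem}\label{th:limits}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:1} with $r\ge2$, every estimator $\tilde W$ has $\E\|\tilde W-W\|_1\ge c\min\{1,\sqrt{r/d}\}$ for some $W\in\mathcal M_r$.
\item[(b)] For each $m\ge3$ there are $r,c_m,C_m>0$ such that, for every small $\epsilon>0$, some $Q,Q'\in\mathcal M_r$ with entries in $\{1/2,1\}$ satisfy
\[
\|Q-Q'\|_1\ge c_m\epsilon,\qquad n^{-1}\|Q-Q'\|_{\rm op}\le C_m\epsilon^{m/2}.
\]
\item[(c)] Let $M=4$ and $m>480$. For every large $d_0$ there is a matrix $W_{ij}=f(L_{ij})\in[1/4,3/4]$, with $L$ of rank at most $m$ and $f$ not monotone, such that $\LD(W;d_0,d_0^{-120/m})\ge c_md_0^{-60/m}$.
\end{enumerate}
\end{theorem}

\paragraph{Remark} The analyses in \cite{GV,Choi,Cha} use the data only through its closeness to $W$ in the cut norm or normalized operator norm, at scale $d^{-1/2}$. By part (b) with $\epsilon\asymp d^{-1/m}$, this information cannot give a rate better than $d^{-1/m}$ on $\mathcal M_r$, for $r$ depending on $m$.

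Theorem \ref{th:mono} also controls other losses, since $\|\hat W-W\|_2^2\le M\|\hat W-W\|_1$. Under Assumption \ref{as:2}, and after truncating $\hat W$ below at $1/M$, the normalized Kullback--Leibler loss of \cite{Choi} is at most $2M\|\hat W-W\|_2^2$. Unlike the inequality in \cite{Choi}, ours does not have leading constant one.

\section{Computation}\label{sec:comp}

Every labeling has at most $K=(4k)^T$ classes. The estimator therefore solves at most $T2^{K^2}$ programs \eqref{eq:sdp}, each of dimension $2n$, and makes at most $T2^{kK^2}$ passes over the rows. Its running time is at most $n^C$ times a function of $T$ and $k$.

That function is doubly exponential. The results thus describe what is possible in polynomial time at each fixed degree, which is the regime in which Kesten--Stigum thresholds are studied. They do not provide a practical procedure. We do not know whether the rate of Theorem \ref{th:mono} can be reached in time polynomial in $n$, $d$ and $r$ jointly.

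\section{Examples}\label{sec:ex}

\subsection{Community Structure}

Suppose that node $i$ lies in community $a_i\in[K]$, and that $W_{ij}$ depends only on whether $a_i=a_j$. Thresholding $L_{ij}=\cos(2\pi(a_i-a_j)/K)$ shows that $W\in\mathcal M_2$, for any number and sizes of communities.

This example shows that the exponent $1/2$ is also the low-degree limit on $\mathcal M_r$ in \emph{squared} loss. Take uniform labels, with edge probabilities $a/n$ within communities and $b/n$ between them. If $(a-b)^2<K(a+(K-1)b)$, then for some $\delta>0$, polynomials of degree $n^\delta$ estimate $1\{a_1=a_2\}$ asymptotically no better than a constant does \cite[Theorem 2.8]{SoW}. The condition holds for $a=d$, $b=d/2$ and $K=\lceil\sqrt d\rceil$. The squared error for $W_{12}$ then tends to $(K-1)/(4K^2)\ge c/\sqrt d$.

\subsection{Overlapping Communities}

Suppose that there are $N$ communities and each node belongs to an arbitrary subset of them. The number $L_{ij}$ of communities shared by $i$ and $j$ is a matrix of rank at most $N$. Any monotone function of this count is in $\mathcal M_N$. This includes the rule of \cite{Choi}, in which the edge probability is raised when at least one community is shared. There may be $2^N$ classes, but Theorem \ref{th:mono} requires only degree polynomial in $N$.

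\subsection{Latent Space Models}

Let $W_{ij}$ be a monotone function of the distance between arbitrary points $y_i,y_j\in\R^m$. This covers the model of \cite{HRH} and geometric graphs with a hard threshold. The squared distances have rank at most $m+2$, so with high probability
\[
\|\hat W-W\|_1\le Cm^4\log^5(eMd)/\sqrt d .
\]
The same bound holds on the $m$-dimensional sphere and in $m$-dimensional hyperbolic space, where the cosine and the hyperbolic cosine of the distance, respectively, have rank at most $m+1$. The estimator does not need to know the geometry.

\appendix

\section{Proof of Theorems \ref{th:general} and \ref{th:mono}}

\subsection{Intermediate Results}

Lemma \ref{le:progress} says that each round captures a fixed fraction of the structure measured by \eqref{eq:two} and \eqref{eq:one}. Write $\delta_t=\|W^{z^t}-W^{z^{t-1}}\|_1$.

\begin{lemma}\label{le:progress}
Let Assumption \ref{as:1} hold, suppose $T\log(4k)\le d$, and let $\sigma=C\sqrt{T\log(4k)/d}$ for a large enough $C\ge1$. With high probability, $\|\hat W-W^{\hat z}\|_1\le\sigma$, and for each $t\in[T]$, with $z=z^{t-1}$,
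\[
\max\big\{\|W-W^z\|_z,\ |W-W^z|_{z,k}\big\}\le C_0(\delta_t+\sigma).
\]
\end{lemma}

Lemma \ref{le:key} says that in a monotone low-rank model, any residual is visible to \eqref{eq:two}. The bound does not depend on the number of classes.

\begin{lemma}\label{le:key}
For every $Q\in\mathcal M_r$, every labeling $z$ and every integer $J\ge1$,
\[
\|Q-Q^z\|_1\le648J^2\|Q-Q^z\|_z+2Me^{-J/(r+1)}.
\]
\end{lemma}

Lemma \ref{le:ld} says that a residual invisible to both \eqref{eq:two} and \eqref{eq:one} is invisible to polynomials.

\begin{lemma}\label{le:ld}
Let $d_0\ge1$, $\eta\in(0,1)$ and $\lambda=(\eta^4/(2^{11}M^5d_0))^5$. Let $W\in[1/M,M]^{n\times n}$ be symmetric, let $z$ be a labeling, and put $R=(W-W^z)/M$. Suppose that $\|R\|_z\le\lambda^3$, and that $|R|_{z,k}\le\lambda^3$ for some $k\ge2\lceil e^{1/\lambda}\rceil$. If $n\ge n_0(M,d_0,\eta)$, then
\[
\LD(W;d_0,\eta)\ge\|W-W^z\|_2^2-\eta/2 .
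\]
\end{lemma}

The proof of Lemma \ref{le:key} uses two further facts. The first is a known form of radial isotropic position \cite{KT,For,DKT}, proved here for completeness. The second is a blockwise Grothendieck inequality.

\begin{lemma}\label{le:forster}
Let finitely many nonzero vectors $x_i\in\R^N$ have weights $\mu_i\ge0$, not all zero, and let $\mu(U)$ denote the total weight in $U$. There are a subspace $U$ of some dimension $\ell\ge1$ with $\mu(U)\ge\ell\mu(\R^N)/N$, and an invertible linear map $H:U\to\R^\ell$, such that the unit vectors $\phi_i=Hx_i/|Hx_i|$ satisfy $\sum_{x_i\in U}\mu_i\phi_i\phi_i^T=\mu(U)I/\ell$.
\end{lemma}

\begin{lemma}\label{le:groth}
For every $B$, every $z$, and all Euclidean vectors $\phi_i,\psi_j$ of norm at most one,
\[
\frac1{n^2}\sum_{a,b}\Big\|\sum_{i\in V_a,\,j\in V_b}B_{ij}\phi_i\psi_j^T\Big\|_F\le216\|B\|_z .
\]
\end{lemma}

\subsection{Proof of Theorems \ref{th:general} and \ref{th:mono}}

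\begin{proof}[Proof of Theorem \ref{th:general}]
For $C$ large, Lemma \ref{le:progress} applies, with $\sigma=O(d^{-1/6})$. The labelings are nested, so the increments $W^{z^t}-W^{z^{t-1}}$ are orthogonal. Hence $\sum_t\delta_t^2\le\|W\|_2^2\le M$, and some $t$ has $\delta_t\le\sqrt{M/T}$. For $z=z^{t-1}$ and $R=(W-W^z)/M$, Lemma \ref{le:progress} gives
\[
\max\{\|R\|_z,|R|_{z,k}\}=O(d^{-1/6}),
\]
with an absolute implied constant.

For $C$ large, the condition $d\ge(2Md_0/\eta)^C$ makes this at most $\lambda^3$. It also ensures that $k\ge2\lceil e^{1/\lambda}\rceil$ and $M\sigma\le\eta/2$. Since $\hat W$ is constant on the blocks of $\hat z$, and $\hat z$ refines $z$,
\[
\|\hat W-W\|_2^2=\|\hat W-W^{\hat z}\|_2^2+\|W-W^{\hat z}\|_2^2\le M\sigma+\|W-W^z\|_2^2 .
\]
Lemma \ref{le:ld} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mono}]
If $T\log4>d$, the claim is trivial, because $\|\hat W\|_1\le\|Y^{T+1}\|_1\le2$ with high probability. Otherwise we work on the event of Lemma \ref{le:progress}.

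Fix $Q\in\mathcal M_r$, and put $\Delta=\|W-Q\|_1$ and $\kappa=r^2\Lambda^2$. For any $z$, the matrices $W-W^z$ and $Q-Q^z$ differ by at most $2\Delta$ in $\|\cdot\|_1$, and hence in $\|\cdot\|_z$. Apply Lemma \ref{le:key} with $J=\lceil(r+1)\Lambda\rceil$, so that its last term is at most $1/d\le\sigma$. With Lemma \ref{le:progress} this gives, for some $C_1\ge1$,
\begin{equation}\label{eq:step}
\|W-W^{z^{t-1}}\|_1\le C_1\kappa(\delta_t+\sigma+\Delta).
\end{equation}

The squared norm would decrease too slowly to give the stated rate, so we track the entropy of the level sets instead. For $x\in[0,M]$, let $p^t=p^t_{ij}(x)$ be the average of $1\{W>x\}$ over the block of $z^t$ containing $(i,j)$. Let $\int$ denote integration over $x\in[0,M]$ together with averaging over $(i,j)$. With $\Ent$ the binary entropy in nats, put
\[
g_t=\int p^t(1-p^t),\qquad H_t=\int\Ent(p^t)\ \ge\ g_t .
\]
By concavity $g_t$ is nonincreasing, and $g_0\le\|W\|_1\le1$. We need three estimates.

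First, if $X,X'$ are independent uniformly chosen entries of $W$ in one block, then $\int_0^Mp^t(1-p^t)\,dx=\frac12\E|X-X'|$ on that block. Therefore
\begin{equation}\label{eq:gini}
g_t\le\|W-W^{z^t}\|_1\le2g_t .
\end{equation}

Second, $\Ent(p)\le\varphi(\min\{p,1-p\})\le\varphi(2p(1-p))$, where $\varphi(s)=s\log(e/s)$ is concave and increasing on $[0,1]$. By Jensen's inequality,
\begin{equation}\label{eq:ent}
H_t\le2g_t\log\frac{eM}{2g_t}\le2\Lambda g_t\qquad\text{whenever }g_t\ge1/d .
\end{equation}

Third, $p^{t-1}$ is a block average of $p^t$, so $H_{t-1}-H_t=\int KL(p^t,p^{t-1})$. Taylor's theorem gives
\[
KL(p',p)\ge\frac{(p'-p)^2}{2\,(p(1-p)+|p'-p|)} .
\]
Also $\delta_t\le\int|p^t-p^{t-1}|\le\int|1\{W>x\}-p^{t-1}|=2g_{t-1}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:inc}
\delta_t^2\le\Big(\int|p^t-p^{t-1}|\Big)^2\le6g_{t-1}(H_{t-1}-H_t).
\end{equation}

Suppose now that $g_T>2C_1\kappa(\sigma+\Delta)$. Then every $g_t$ exceeds this value, and in particular exceeds $1/d$. By \eqref{eq:step} and \eqref{eq:gini}, $\delta_t\ge g_{t-1}/(2C_1\kappa)$ for all $t\in[T]$. By \eqref{eq:inc} and \eqref{eq:ent},
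\[
H_{t-1}-H_t\ge\frac{g_{t-1}}{24C_1^2\kappa^2}\ge\frac{H_{t-1}}{48C_1^2\kappa^2\Lambda}.
\]
Take $C_2=96C_1^2$. Since $H_0\le2\Lambda$, we obtain $g_T\le H_T\le2\Lambda e^{-2\Lambda}<1/d$, a contradiction.

Hence $\|\hat W-W\|_1\le\sigma+2g_T\le\sigma+4C_1\kappa(\sigma+\Delta)$ for every $Q$. Since $\sigma\le Cr^2\Lambda^3/\sqrt d$, the theorem follows.
\end{proof}

\subsection{Proof of Lemmas \ref{le:progress}--\ref{le:groth}}

\begin{proof}[Proof of Lemma \ref{le:progress}]
Let $q=1/(T+1)$ and fix $t\le T+1$. Condition on $A^1,\dots,A^{t-1}$, which determine $z=z^{t-1}$. The entries $A^t_{ij}$, $i<j$, are then independent Bernoulli variables. Their means $p_{ij}$ are zero on the edges already used, and equal $qP_{ij}/(1-(t-1)qP_{ij})$ elsewhere. For large $n$ we have $p_{ij}\le2qP_{ij}$. With high probability at most $n^{3/2}$ edges have been used, and then the conditional mean $\bar Y$ of $Y^t$ satisfies $\|\bar Y-W\|_1=o(1)$.

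For a fixed sign matrix $G$,
\[
\ip{G,Y^t-\bar Y}=\frac1{qdn}\sum_{i<j}(G_{ij}+G_{ji})(A^t_{ij}-p_{ij}).
\]
The summands are bounded by $2$ and have total variance at most $4qdn$. By Bernstein's inequality, the expression exceeds $\epsilon$ with probability at most $\exp(-\epsilon^2qdn/(8+2\epsilon))$. For $\epsilon=\sigma/2$ and $C$ large, this is at most $(4k)^{-3n}$.

Each of \eqref{eq:two} and \eqref{eq:one} is a maximum over at most $2^{kK^2}(4k)^n$ sign matrices. Since $K\le(4k)^T$ is bounded, this number is at most $(4k)^{2n}$ for large $n$. Thus, with high probability, for all $t\le T+1$,
\[
\|Y^t-W\|_{z^{t-1}}\le\sigma,\qquad|Y^t-W|_{z^{t-1},k}\le\sigma .
\]
The case $t=T+1$ and \eqref{eq:basic} give $\|\hat W-W^{\hat z}\|_1\le\sigma$.

For $t\le T$, \eqref{eq:basic} shows that $B=Y^t-(Y^t)^z$ is within $2\sigma$ of $W-W^z$ in both seminorms. The sign matrix $G_{ij}=S_{z_iz_j}u_iv_j$ chosen in step 1 is constant on the blocks of $z^t$. Therefore
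\[
\delta_t\ge\ip{G,W^{z^t}-W^z}=\ip{G,W-W^z}\ge c_0\|B\|_z-2\sigma\ge c_0\|W-W^z\|_z-4\sigma .
\]
The same argument applies to the matrix $G_{ij}=S_{z_iy_iz_j}$ chosen in step 2.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:key}]
Replacing $L$ by $-L$ if needed, assume that $f$ is nondecreasing. Write $L_{ij}=\xi_i^T\zeta_j$ with $\xi_i,\zeta_j\in\R^r$, and put $x_i=(\xi_i,1)$ and $x'_j=(\zeta_j,1)$. For each real $\tau$, the quantity $L_{ij}-\tau$ is a bilinear form in $(x_i,x'_j)$. Let $F=Q-Q^z$.

\emph{Step 1: features that depend on one class only.} Fix a class $V_a$, and start with weights $\mu^1_i=1$. At stage $s$, apply Lemma \ref{le:forster} to the vectors $x_i$, $i\in V_a$, with weights $\mu^s$. This gives $U,\ell,H$ and vectors $\phi^s_i$. Let $\nu$ be $\mu^s$ restricted to $\{i\in V_a:x_i\in U\}$ and normalized to have mass one. On this set define
\[
w^s_i=\gamma/|Hx_i|,\qquad\text{with $\gamma>0$ chosen so that }\E_\nu w^s=1/\ell .
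\]
Then $w^s_ix_i=\gamma H^{-1}\phi^s_i$ is linear in $\phi^s_i$. Its last coordinate shows that $w^s_i=e^T\phi^s_i$ for some vector $e$. By isotropy,
\[
|e|^2/\ell=\E_\nu(w^s)^2\le|e|\,\E_\nu w^s=|e|/\ell,
\]
so $0<w^s_i\le|e|\le1$.

Set $w^s_i=0$ and $\phi^s_i=0$ on the rest of $V_a$, or on all of $V_a$ if $\mu^s$ vanishes there. Let $\mu^{s+1}_i=\mu^s_i(1-w^s_i)$. This removes weight $\mu^s(U)/\ell$, which is at least a fraction $1/(r+1)$ of the weight left in the class. Doing this in every class, we get
\begin{equation}\label{eq:peel}
\sum_{s\le J}\mu^s_iw^s_i=1-\mu_i^{J+1},\qquad\frac1n\sum_i\mu_i^{J+1}\le e^{-J/(r+1)} .
\end{equation}
Carry out the same construction for the $x'_j$, and mark the results with primes.

\emph{Step 2: one block and one pair of stages.} Fix classes $a,b$ and stages $s,s'$ at which the weights do not vanish, and drop the superscripts. Let $\E$ denote expectation over $(i,j)\sim\nu\times\nu'$, and put
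\[
G=\E[F_{ij}\phi_i(\phi'_j)^T],\qquad\beta=\ell\ell'\|G\|_F .
\]
For each $\tau$, the function $g=w_iw'_j(L_{ij}-\tau)$ equals $\phi_i^TB\phi'_j$ for some matrix $B$. We have $|g|\le\|B\|_F$, and isotropy gives $\E g^2=\|B\|_F^2/(\ell\ell')$. Hence $\|B\|_F\le\ell\ell'\,\E|g|$, and
\[
|\E[gF]|\le\|B\|_F\|G\|_F\le\beta\,\E|g| .
\]
Let $\tilde\E$ denote expectation under the probability measure with density $\ell\ell'w_iw'_j$ relative to $\nu\times\nu'$. We have shown that
\begin{equation}\label{eq:tau}
\big|\tilde\E[(L-\tau)F]\big|\le\beta\,\tilde\E|L-\tau|\qquad\text{for all }\tau .
\end{equation}
Letting $\tau\to\infty$ gives $|\tilde\E F|\le\beta$.

We claim that $\min\{\tilde\E F_+,\tilde\E F_-\}\le\beta$, where $F_\pm$ are the positive and negative parts. We may assume that both expectations are positive, so that $L$ is not constant on the support. On this block $F$ is a nondecreasing function of $L$, so some $\tau$ has $(L-\tau)F\ge0$ throughout. Two nondecreasing functions of one random variable are nonnegatively correlated, as are two nonincreasing ones. Hence
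\begin{align*}
\tilde\E[(L-\tau)F]&=\tilde\E[(L-\tau)_+F_+]+\tilde\E[(L-\tau)_-F_-]\\
&\ge\min\{\tilde\E F_+,\tilde\E F_-\}\ \tilde\E|L-\tau|,
\end{align*}
and \eqref{eq:tau} proves the claim.

It follows that $\tilde\E|F|=2\min\{\tilde\E F_+,\tilde\E F_-\}+|\tilde\E F|\le3\beta$. Undoing the normalizations,
\[
\sum_{i\in V_a,\,j\in V_b}\mu_iw_i\,\mu'_jw'_j\,|F_{ij}|\le3\Big\|\sum_{i\in V_a,\,j\in V_b}F_{ij}(\mu_i\phi_i)(\mu'_j\phi'_j)^T\Big\|_F .
\]
This also holds, trivially, if the weights vanish.

\emph{Step 3: summation.} Pad the features with zeros to lie in $\R^{r+1}$. For fixed $s,s'$, the vector $\mu_i\phi_i$ does not depend on $b$, and $\mu'_j\phi'_j$ does not depend on $a$. So Lemma \ref{le:groth} bounds the sum of the right sides over $a,b$ by $648n^2\|F\|_z$. Summing over $s,s'\le J$ and using \eqref{eq:peel},
\[
\frac1{n^2}\sum_{i,j}\big(1-\mu_i^{J+1}\big)\big(1-(\mu')_j^{J+1}\big)|F_{ij}|\le648J^2\|F\|_z .
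\]
Since $|F_{ij}|\le M$, the left side is at least $\|F\|_1-2Me^{-J/(r+1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:ld}]
Let $\varepsilon=\eta/2$, $D=n^{1/3}$ and $\pi_b=|V_b|/n$. Note that $|R_{ij}|\le1$.

\emph{Step 1: the contamination.} Let $g_b(x)$ be the average of $R_{xj}$ over $j\in V_b$, and put $h_0(x,x')=\sum_b\pi_bg_b(x)g_b(x')$. Call $x\in V_a$ \emph{bad} if $|h_0(x,x')|>\lambda/2$ for more than a fraction $e^{-1/\lambda}$ of the $x'\in V_a$.

To count the bad points, draw $\lceil e^{1/\lambda}\rceil$ independent uniform centers in each class. In \eqref{eq:one}, let the label $y$ specify a center $x'$ of the row's class $a$ and a sign, and take $S_{ayb}=\pm g_b(x')$. Row $x$ then contributes $\pm h_0(x,x')/n$. With the best label this is nonnegative, and for bad $x$ it exceeds $\lambda/(2n)$ with probability at least $1/2$. Since $|R|_{z,k}\le\lambda^3$, the fraction of bad points is at most $4\lambda^2$.

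Let $o=1$ if $x$ is bad, and otherwise let $o=1$ with probability $\varepsilon$. Let $W^\circ=W^z$. This is an $\eta$-contamination. Its edge probabilities are
\[
\frac{d_0}n\big(W^z_{x_ix_j}+M\tilde R_{ij}\big),\qquad\tilde R_{ij}=R_{x_ix_j}(1-o_i)(1-o_j).
\]

\emph{Step 2: a kernel on pairs of copies.} Let $\omega=(x,o,x',o')$, where $(x,o)$ and $(x',o')$ are conditionally independent copies given a common class $z_x=z_{x'}\sim\pi$. For independent $\omega_1,\omega_2$, put $\Phi(\omega_1,\omega_2)=\tilde R_{12}\tilde R'_{12}$, where $\tilde R'$ is computed from the primed variables. This is a symmetric kernel bounded by one, which we also regard as an operator on $L^2(\omega)$.

For functions $U,V$ bounded by one, we have
\[
|\E[U(\omega_1)\Phi(\omega_1,\omega_2)V(\omega_2)]|\le\|R\|_z\le\lambda^3 .
\]
To see this, draw in advance one primed pair for each class, independently for $\omega_1$ and for $\omega_2$. Given these draws, the expectation has the form $n^{-2}\sum S_{z_iz_j}R_{ij}u_iv_j$ with all of $S,u,v$ bounded by one.

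A unit eigenfunction of $\Phi$ with eigenvalue $\mu\ne0$ is bounded by $1/|\mu|$. Hence $|\mu|\le\lambda^3/\mu^2$, and the operator norm of $\Phi$ is at most $\lambda$. The kernels of its powers therefore satisfy
\begin{equation}\label{eq:chain}
|\Phi^{j+1}(\omega_1,\omega_2)|\le\lambda^{j-1}\qquad(j\ge1).
\end{equation}

Next let $h=\Phi1$. Then $h(\omega)$ is $(1-o)(1-o')(1-\varepsilon)^2$ times the value of $h_0(x,x')$ computed with the bad columns of $R$ set to zero. Zeroing those columns changes $h_0$ by at most $8\lambda^2\le\lambda/2$. Also $h=0$ when $x$ is bad. So $\mathbb P(|h|>\lambda)\le e^{-1/\lambda}$. As $|h|\le1$, we get $\E e^{|h|/\lambda}\le e+1\le4$, and thus
\begin{equation}\label{eq:leaf}
\E|h|^j\le4\lambda^jj!\qquad(j\ge1).
\end{equation}

\emph{Step 3: a dual certificate.} Let $\E_*$ denote expectation given the classes $z_{x_1},\dots,z_{x_n}$. For a pair $e=\{i,j\}$, put
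\[
q_e=\frac{d_0}nW^z_{x_ix_j},\qquad\chi_e=\frac{A'_e-q_e}{\sqrt{q_e(1-q_e)}} .
\]
Given all $(x_i,o_i)$, the $\chi_e$ are independent with means $m_e=b_e\tilde R_e$. Here $b_e$ depends only on the classes, and $b_e^2\le2M^3d_0/n$ for large $n$. If $e$ touches an outlier, then $\chi_e$ has mean zero and variance one. For an edge set $\alpha$, write $\chi^\alpha$ and $m^\alpha$ for the products over $\alpha$. Let $\xi=R_{x_1x_2}$, so that $\E_*\xi=0$.

Call $\alpha$ \emph{rooted} if each of its edges is connected within $\alpha$ to node $1$ or node $2$. Let $V(\alpha)$ consist of $1$, $2$ and the endpoints of $\alpha$. For rooted $\alpha$ define
\[
Z_\alpha=\chi^\alpha\prod_{i\in V(\alpha)}\frac{o_i}{\E_*o_i}.
\]
These variables are orthogonal under $\E_*$, because an edge lying in just one of two sets contributes a factor of mean zero. Also $\E_*Z_\alpha^2\le\varepsilon^{-|V(\alpha)|}$.

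Let $\beta$ be any edge set, and let $\bar\beta$ be its largest rooted subset. For the same reason, $\E_*[\chi^\beta Z_\alpha]$ vanishes unless the edges of $\beta$ touching $V(\alpha)$ are exactly those of $\alpha$, that is, unless $\alpha=\bar\beta$. Since $\beta\setminus\bar\beta$ does not touch $V(\bar\beta)$,
\[
\E_*[\chi^\beta Z_\alpha]=1\{\alpha=\bar\beta\}\,\E_*m^{\beta\setminus\bar\beta},\qquad
\E_*[\chi^\beta\xi]=\E_*[\xi m^{\bar\beta}]\ \E_*m^{\beta\setminus\bar\beta}.
\]
Let $Z=\sum_\alpha\E_*[\xi m^\alpha]Z_\alpha$, summed over rooted $\alpha$ with $|\alpha|\le D$. Then $\E_*[\tilde p\xi]=\E_*[\tilde pZ]$ for every polynomial $\tilde p$ in $A'$ of degree at most $D$, even if its coefficients depend on the classes. Taking $\tilde p=(p-W^z_{x_1x_2})/M$ gives
\[
\E(p-W_{x_1x_2})^2=M^2\,\E[\xi^2-2\tilde pZ+\tilde p^2]\ge\|W-W^z\|_2^2-M^2\E Z^2 .
\]

It remains to show that $\E Z^2\le\varepsilon/M^2$. The empty set contributes nothing to $Z$. For the other terms, bound the factors $b_e^2$ and write each squared conditional expectation using two copies:
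\begin{equation}\label{eq:Z}
\E Z^2\le\sum_{\alpha\ne\emptyset}\varepsilon^{-|V(\alpha)|}\Big(\frac{2M^3d_0}n\Big)^{|\alpha|}t(\alpha),\qquad
t(\alpha)=\E\Big[\xi\xi'\prod_{\{i,j\}\in\alpha}\Phi(\omega_i,\omega_j)\Big].
\end{equation}

\emph{Step 4: bounding one graph.} Call nodes $1,2$ the roots. Suppose that $\alpha$ has $v$ other nodes and $v+s$ edges. Rootedness implies $s\ge0$. A \emph{leaf} is a non-root node of degree one. An \emph{anchor} is a root, a neighbor of a leaf, or a node of degree at least three. The remaining nodes have degree two and form paths, called \emph{chains}, which are attached to anchors at both ends.

Let there be $v_1$ leaves, $v_2$ non-root anchors and $v_3$ chains. Counting degrees, at most $v_1+2s$ non-root nodes have degree three or more, so $v_2\le2v_1+2s$. Deleting the leaves and replacing each chain by one edge leaves $v_2+s$ edges, so $v_3\le v_2+s$. Thus $X=v-v_1-v_2-v_3$ satisfies $X\ge v-5v_1-5s$. It is also nonnegative, being the sum over chains of the number of nodes minus one. Therefore $X+v_1\ge v/5-s$.

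Condition on the $\omega_i$ at the anchors. By \eqref{eq:chain}, integrating out the chains gives a factor of size at most $\lambda^X$. Integrating out the leaves gives $\prod_ih(\omega_i)^{j_i}$, where $j_i$ is the number of leaves adjacent to $i$. By \eqref{eq:leaf} and $|\xi\xi'|\le1$,
\[
t(\alpha)\le4^v\lambda^{X+v_1}\prod_ij_i!\le4^v\lambda^{v/5-s}\prod_ij_i! .
\]

\emph{Step 5: counting graphs.} Each $\alpha$ consists of a spanning forest with roots $1,2$ and $s$ further edges. Node $i$ has at least $j_i$ children in this forest, so $\prod_ij_i!$ is at most the number of ways to order the children at all nodes. The number of ordered pairs of plane trees with $v$ non-root nodes in total is the $(v+1)$st Catalan number, which is at most $4^v$. So for given $v,s$,
\[
\sum_\alpha\prod_ij_i!\le4^vn^v(D+2)^{2s}.
\]
Substituting into \eqref{eq:Z} gives $\E Z^2\le\varepsilon^{-2}\sum_{(v,s)\ne(0,0)}\theta_1^v\theta_2^s$, where
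\[
\theta_1=\frac{32M^3d_0\lambda^{1/5}}\varepsilon=\frac{\varepsilon^3}{4M^2},\qquad\theta_2=\frac{2M^3d_0(D+2)^2}{\lambda n}\to0 .
\]
Hence $\E Z^2\le2\theta_1/\varepsilon^2+o(1)\le\varepsilon/M^2$ for $n\ge n_0(M,d_0,\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:forster}]
Among the nonzero subspaces maximizing $\mu(U)/\dim U$, choose one of least dimension $\ell$. Then $\mu(U)\ge\ell\mu(\R^N)/N$. Identify $U$ with $\R^\ell$, discard the vectors outside it, and normalize $\mu(U)=1$. Every nonzero proper subspace $U'$ now has $\mu(U')<\dim U'/\ell$.

We minimize $\Gamma(H)=\sum_i\mu_i\log|Hx_i|$ over $\det H=1$. Consider a sequence with $\|H\|_{\rm op}\to\infty$ and singular values $s_1\le\dots\le s_\ell$. Pass to a subsequence on which the right singular vectors converge, and let $U_j$ be the span of the first $j$ limits. If $x_i\in U_j\setminus U_{j-1}$, then $\log|Hx_i|\ge\log s_j-O(1)$. Summing by parts and using $\sum_j\log s_j=0$,
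\[
\Gamma(H)\ge\sum_{j<\ell}\Big(\frac j\ell-\mu(U_j)\Big)\log\frac{s_{j+1}}{s_j}-O(1)\to\infty .
\]
So a minimizer $H$ exists. Differentiating along $e^{tB}H$ gives $\sum_i\mu_i\phi_i^TB\phi_i=0$ for all $B$ of trace zero. Thus $\sum_i\mu_i\phi_i\phi_i^T$ is a multiple of $I$, and its trace is one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:groth}]
We adapt the classical truncation proof of Grothendieck's inequality. Let $\Gamma\le\|B\|_1$ be the supremum of the left side over all finite dimensions and all admissible vectors.

Let $\xi,\xi'$ be independent vectors of uniform signs. For any matrix $G$, the variable $\xi^TG\xi'$ has second moment $\|G\|_F^2$ and fourth moment at most $9\|G\|_F^4$. By H\"older's inequality, $\|G\|_F\le3\E|\xi^TG\xi'|$. With $X_i=\xi^T\phi_i$ and $Y_j=(\xi')^T\psi_j$, the left side is therefore at most
\[
\frac3{n^2}\sum_{a,b}\E\Big|\sum_{i\in V_a,\,j\in V_b}B_{ij}X_iY_j\Big| .
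\]

Let $\bar X_i,\bar Y_j$ be the truncations to $[-6,6]$. Since $|X_i-\bar X_i|\le X_i^2/24$, this difference has $L^2$ norm at most $\sqrt3/24$, and the same holds for $Y_j$. Write
\[
X_iY_j=\bar X_i\bar Y_j+(X_i-\bar X_i)Y_j+\bar X_i(Y_j-\bar Y_j).
\]
The first term contributes at most $3\cdot36\|B\|_z$. For the other two, bound the $L^1$ norm by the $L^2$ norm. By independence, this is a Frobenius norm of the original form, with vectors in the finite-dimensional spaces $L^2(\xi)$ and $L^2(\xi')$. So each contributes at most $3(\sqrt3/24)\Gamma$. Hence $\Gamma\le108\|B\|_z+\Gamma/2$.
\end{proof}

\section{Proof of Theorem \ref{th:limits}}

\begin{proof}[Proof of part (a)]
Let $q=\lfloor r/2\rfloor$ and $\epsilon=\frac18\min\{1,\sqrt{q/d}\}$. Split the nodes $j>n/2$ into $q$ nearly equal groups. Given signs $s_{ib}$, set $W_{ij}=W_{ji}=\frac12+\epsilon s_{ib}$ for $i\le n/2$ and $j$ in group $b$, and set all other entries to $\frac12$. The matrix $L=W-\frac12$ has rank at most $2q$, so $W\in\mathcal M_r$.

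Flipping one sign changes at most $n/q$ Bernoulli laws, each by Kullback--Leibler divergence at most $32\epsilon^2\rho$. The total is at most $1/2$, so the total variation distance is at most $1/2$. Under uniform random signs, every estimator therefore has expected absolute error at least $\epsilon/2$ at each perturbed entry. These make up about half of all entries.
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
For integers $0\le l<2^m$, let $\psi$ equal $+1$ or $-1$ on $(l,l+1)$ according as the binary digit sum of $l$ is even or odd. Let $\psi=0$ elsewhere. Its Fourier transform is that of $1_{(0,1)}$ times $\prod_{j=0}^{m-1}(1-e^{-i2^jt})$, so $|\hat\psi(t)|\le C_m\min\{|t|^m,1\}$. On $[0,1]^m$ define the kernel
\[
\Psi(x,y)=\psi\big((x^Ty-1)/\epsilon\big).
\]
By Plancherel's theorem, the kernel $e^{itx^Ty/\epsilon}$ has operator norm at most $(2\pi\epsilon/|t|)^{m/2}$ on $L^2([0,1]^m)$. Since $m\ge3$, Fourier inversion bounds the operator norm of $\Psi$ by
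\[
\int|\hat\psi(t)|\,(2\pi\epsilon/|t|)^{m/2}\,dt\le C_m\epsilon^{m/2}.
\]
For independent uniform $x,y$, the variable $x^Ty$ has a continuous density that is positive at $1$. So $\int|\Psi|\ge c_m\epsilon$ for small $\epsilon$.

Now draw $n$ independent uniform points, and let $\Psi_{ij}=\Psi(x_i,x_j)$. By the law of large numbers and the convergence of spectra of sampled kernels \cite{KG}, the quantities $\|\Psi\|_1$ and $n^{-1}\|\Psi\|_{\rm op}$ converge to the corresponding norms of the kernel. For large $n$ we may thus fix points for which both bounds hold, with adjusted constants.

For (b), take $Q=\frac12+\frac121\{\Psi=1\}$ and $Q'=\frac12+\frac121\{\Psi=-1\}$, so that $Q-Q'=\Psi/2$. The set $\{\psi=1\}$ is where the polynomial $-\prod_l(s-l)(s-l-1)$ is positive, the product being over the $l$ of even digit sum. A polynomial of degree $2^m$ in $x_i^Tx_j$ has rank at most $r=\binom{m+2^m}m$. So $Q\in\mathcal M_r$, and likewise $Q'\in\mathcal M_r$.

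For (c), take $\epsilon=d_0^{-60/m}$, $\eta=\epsilon^2$ and $W=\frac12+\frac14\Psi$, and let $z$ have one class. In the notation of Lemma \ref{le:ld}, for every $k$,
\[
|R|_{z,k}\le\|R\|_z\le C_m\epsilon^{m/2},\qquad\lambda^3=c\,\epsilon^{120+m/4},\qquad\|W-W^z\|_2^2\ge c_m\epsilon .
\]
Since $m>480$, the lemma applies for small $\epsilon$, and gives $\LD(W;d_0,\eta)\ge c_m\epsilon-\epsilon^2/2$.
\end{proof}

\end{document}
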